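\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,latexsym}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\BQED}{\hfill\hbox{\rule{8pt}{8pt}}}
\newcommand{\Gr}{\textsf{Greedy}}
\newcommand{\Op}{\textsf{Opt}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]

\begin{document}

\begin{center}
{\Large\bf A Short Analysis of Greedy for Multi-Queue}\\[2pt]
{\Large\bf Buffer Management with Class Segregation}\bigskip\\
Claude. Autonomous unpublished manuscript
\end{center}\medskip

\noindent{\bf Abstract:}
We consider a switch with $m\geq 2$ packet values $0<v_1<\cdots<v_m$ and one
queue, of arbitrary capacity, for each value. Itoh and Yoshimoto
(arXiv:1109.6060) proved that the online algorithm \Gr{} is
$(1+c_m^*)$-competitive in this model, for an explicit constant $c_m^*<1$
that depends on the values. They later improved the ratio to $1+r$, where
$r=\max_i v_i/v_{i+1}\leq c_m^*$ (arXiv:1304.3172). We give a short
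self-contained proof of both bounds. For each queue separately, we bound the
lead of the optimal offline algorithm in accepted packets and its lead in
transmitted packets by one and the same counter. The first inequality follows
from the second when the queue of \Gr{} is full, the second follows from the
first when it is empty, and at all other times both are preserved trivially.

\section{Introduction}\label{sec-introduction}

A network switch that supports Quality of Service (QoS) attaches to every
packet a value that reflects its class of service. Buffers are finite, so a
burst of traffic may force the switch to lose packets, and the order in which
it serves its queues decides which ones are lost. The task of {\it buffer
management\/} is to maximize the total value transmitted. Since future traffic
is unknown, this is an {\it online\/} problem, and algorithms for it are
compared by their {\it competitive ratio\/} \cite{BE}. The most natural rule is
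to serve the most valuable packet first. The purpose of this paper is to
simplify the analysis of this rule.

\subsection{Multi-Queue Buffer Management}\label{subsec-buffer}

We use the model of \cite{IY1}. For integers $a\leq b$, write
$[a,b]=\{a,\ldots,b\}$. There are $m\geq 2$ {\it packet values\/}
$0<v_1<\cdots<v_m$ and $m$ initially empty queues. A packet of value $v_h$,
called a {\it $v_h$-packet}, can be stored only in the {\it $v_h$-queue}, which
holds at most $B_h$ packets. The capacities $B_1,\ldots,B_m$ are arbitrary
positive integers.

An input is a finite sequence $\sigma$ of events of two kinds. At an
{\it arrive event\/} one packet arrives, and the algorithm accepts it into its
queue or rejects it. Acceptance is possible only if that queue is not full. At
a {\it send event}, which closes a time slot, the algorithm transmits at most
one stored packet. Packets leave the queues only by transmission. The
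{\it benefit\/} $\textsf{Alg}(\sigma)$ of an algorithm \textsf{Alg} is the total
value that it transmits. We call \textsf{Alg} {\it $c$-competitive\/} if
$\Op(\sigma)\leq c\cdot\textsf{Alg}(\sigma)$ for every $\sigma$, where \Op{} is
an optimal offline algorithm.

The online algorithm \Gr{} rejects a packet only when its queue is full. At
each send event it transmits a stored packet of the highest value, if it stores
any packet at all.

\subsection{Main Results}\label{subsec-main}

For each $i\in[1,m-1]$, let
\[
c_i=\frac{v_i+\sum_{j=1}^{i-1}2^{j-1}v_{i-j}}
         {v_{i+1}+\sum_{j=1}^{i-1}2^{j-1}v_{i-j}},
\]
and put $c_m^*=\max_i c_i$ and $r=\max_i v_i/v_{i+1}$. The main theorem of Itoh
and Yoshimoto \cite[Theorem 4.1]{IY1} says that \Gr{} is
$(1+c_m^*)$-competitive in the above model. We prove that, for all capacities
and every input $\sigma$,
\[
\Op(\sigma)\leq(1+r)\,\Gr(\sigma)\leq(1+c_m^*)\,\Gr(\sigma)
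\]
(see Theorem \ref{thm-main}). The sharper bound $1+r$ is also known
\cite[Theorem 3.1]{IY2}, so our contribution is the proof. It consists of one
short induction about a single queue (Lemma \ref{lemma-lead}) and a sum over
the queues. It does not partition the input, modify \Op{}, or construct a
matching, and it relies on no earlier result.

\subsection{Related Works}\label{subsec-related}

Competitive buffer management goes back to Aiello et al.\ \cite{AMRR}, among
others; see Goldwasser \cite{G} for a survey. Switches with several queues were
studied by Azar and Richter \cite{AR} and by Albers and Schmidt \cite{AS}.
Class segregation was introduced by Al-Bawani and Souza \cite{ABS}.
Table \ref{tab-known} lists the bounds for \Gr{} with $m$ values.

\begin{table}[htb]
\caption{Competitive Ratio of \Gr{} (One Queue for Each Value)}
\label{tab-known}
\begin{center}
\renewcommand{\arraystretch}{1.25}
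\begin{tabular}{|c|c|l|}\hline
Ratio & Capacities & Reference\\ \hline
at most $2$ & arbitrary & \cite[Theorem 2.1]{ABS}\\
at most $1+c_m^*$ & arbitrary & \cite[Theorem 4.1]{IY1}\\
at most $1+r$ & equal & \cite[Theorem 2.2]{ABS}\\
at most $1+r$ & arbitrary & \cite[Theorem 3.1]{IY2}\\
exactly $2-\min_i v_{i+1}/(v_1+\cdots+v_{i+1})$ & equal &
\cite[Theorem 3.1]{KKM}\\ \hline
\end{tabular}
\end{center}
\end{table}

The proof in \cite{IY1} combines a lemma of Al-Bawani and Souza, two inductions
on events, and a long recursive computation. The simplest earlier proof of its
theorem that we know is the one through the bound $1+r$ in \cite{IY2}, which
follows the plan of \cite[Theorem 2.2]{ABS}. There, an exchange argument shows
that \Gr{} and \Op{} accept equally many $v_m$-packets. For each threshold
$v_i$, the input is then cut into intervals according to whether \Gr{}
transmits values of at least $v_i$. Within an interval, send events are counted
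by the pair of values that the two algorithms transmit, and a case analysis
tracks the {\it margin\/} by which a queue of \Gr{} is longer than that of
\Op{}. Finally, the inequalities for the different thresholds are combined by
summation by parts.

Our Lemma \ref{lemma-lead} is a relative of the margin inequality
\cite[Eq.~(7)]{IY2} (see Section \ref{sec-remarks}), and it too counts send
events by the values transmitted. However, it holds on the whole input, and it
makes the exchange argument, the thresholds, the intervals, and the summation
by parts unnecessary.

Two other arguments are close to ours. The idea of charging a lost packet to a
send event at which \Op{} serves its queue while \Gr{} serves a more valuable
one appears in Kawahara, Kobayashi, and Maeda \cite[Lemma 3.3]{KKM}. They work
with equal capacities, reduce to inputs on which \Op{} rejects nothing, and
maintain a matching between packets and buffer cells. We make the same charge
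with a counter. Also, Al-Bawani and Souza \cite[Theorem 2.1]{ABS} obtain the
ratio $2$, and $1+v_1/v_2$ for two values, by a technique that they credit to
\cite{LSS}: they give \Op{} extra packets and extra transmissions so that its
queues remain identical to those of \Gr{}. With one queue for each value, their
estimate for a single step can be sharpened to $1+r$, although they do not
state this. That route also needs the fact, asserted there without proof, that
the repeated modifications do not lower the benefit of \Op{}. We compare the
two schedules as they are.

\section{Preliminaries}\label{sec-preliminary}

Fix an input $\sigma=\langle e_0,e_1,\ldots,e_n\rangle$, where $e_0$ is a dummy
event at which nothing happens. For $h\in[1,m]$, let $A_h(e_t)$ and
$\delta_h(e_t)$ count the $v_h$-packets that \Gr{} has accepted and
transmitted, respectively, up to and including $e_t$. Let
$q_h(e_t)=A_h(e_t)-\delta_h(e_t)$ be the length of its $v_h$-queue just after
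$e_t$. Define $A_h^*$, $\delta_h^*$, and $q_h^*$ in the same way for \Op{}. We
omit the argument $e_t$ when it is clear. After every event,
\begin{equation}\label{eq-balance}
A_h^*-A_h=(\delta_h^*-\delta_h)+(q_h^*-q_h).
\end{equation}
A send event is an {\it $h$-bypass\/} if \Op{} transmits a $v_h$-packet and
\Gr{} transmits a packet of value greater than $v_h$. Let $N_h(e_t)$ count the
$h$-bypasses up to and including $e_t$. For the final counts we write
$\delta_h(\sigma)=\delta_h(e_n)$, $N_h(\sigma)=N_h(e_n)$, and so on.

\section{Relationships Between Greedy and Opt}\label{sec-greedy-vs-opt}

We bound the accepted and the transmitted packets together, because each bound
settles the only nontrivial case of the other.

\begin{lemma}\label{lemma-lead}
For each $h\in[1,m]$, the following hold after every event:
\begin{align}
A_h^*-A_h &\leq N_h, \label{eq-accept}\\
\delta_h^*-\delta_h &\leq N_h. \label{eq-send}
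\end{align}
\end{lemma}
{\bf Proof:} We use induction on events. After $e_0$ all terms are zero. Let
$t\geq1$, and assume that both inequalities hold after $e_{t-1}$.

($e_t$: arrive event) No term of (\ref{eq-send}) changes, so (\ref{eq-send})
still holds. If $A_h^*-A_h$ does not increase, then (\ref{eq-accept}) still
holds as well. Otherwise \Gr{} has just rejected a $v_h$-packet, so its
$v_h$-queue is {\it full\/}: $q_h=B_h\geq q_h^*$. By (\ref{eq-balance}) and
(\ref{eq-send}),
\[
A_h^*-A_h\leq\delta_h^*-\delta_h\leq N_h.
\]

($e_t$: send event) Nothing is accepted and $N_h$ does not decrease, so
(\ref{eq-accept}) still holds. If \Gr{} transmits a packet of value at least
$v_h$, then whenever $\delta_h^*$ increases by one, so does $\delta_h$ or
$N_h$, and (\ref{eq-send}) still holds as well. Otherwise the $v_h$-queue of
\Gr{} is {\it empty\/}: $q_h=0\leq q_h^*$. By (\ref{eq-balance}) and
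(\ref{eq-accept}),
\[
\delta_h^*-\delta_h\leq A_h^*-A_h\leq N_h.
\]
Hence both inequalities hold after $e_t$. \BQED

\section{Competitive Ratio of the Algorithm Greedy}\label{sec-crg}

It remains to sum over the queues. We use two direct consequences of the
definitions, which are checked in Section \ref{sec-proof-lemma}.

\begin{lemma}\label{lemma-charge}
$\sum_{h=1}^m v_hN_h(\sigma)\leq r\cdot\Gr(\sigma)$.
\end{lemma}

\begin{lemma}\label{lemma-c}
$r\leq c_m^*$.
\end{lemma}

\begin{thm}\label{thm-main}
For $m\geq2$ packet values $0<v_1<\cdots<v_m$, with one queue of arbitrary
capacity for each value, \Gr{} is $(1+r)$-competitive. In particular, it is
$(1+c_m^*)$-competitive.
\end{thm}
{\bf Proof:} For every input $\sigma$, inequality (\ref{eq-send}) and Lemmas
\ref{lemma-charge} and \ref{lemma-c} give, in this order,
\begin{align*}
\Op(\sigma)-\Gr(\sigma)
&=\sum_{h=1}^m v_h\{\delta_h^*(\sigma)-\delta_h(\sigma)\}
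 \leq\sum_{h=1}^m v_hN_h(\sigma)\\
&\leq r\cdot\Gr(\sigma)\leq c_m^*\cdot\Gr(\sigma),
\end{align*}
as required. \BQED

\section{Proofs of Lemmas}\label{sec-proof-lemma}

\subsection{Proof of Lemma \ref{lemma-charge}}

At an $h$-bypass we have $h<m$, and \Gr{} gains at least $v_{h+1}\geq v_h/r$.
A send event is an $h$-bypass for at most one $h$, since \Op{} transmits at
most one packet at it. Therefore
$\Gr(\sigma)\geq\sum_{h}(v_h/r)N_h(\sigma)$. \BQED

\subsection{Proof of Lemma \ref{lemma-c}}

Each $c_i$ has the form $(v_i+w)/(v_{i+1}+w)$ with $w\geq0$. Since
$v_i<v_{i+1}$, this fraction is at least $v_i/v_{i+1}$. Now take the maximum
over $i$. \BQED

\section{Concluding Remarks}\label{sec-remarks}

We have derived the ratios $1+c_m^*$ and $1+r$, for one queue per value and
arbitrary capacities, from a pair of inequalities about a single queue. The
proof uses only the feasibility of the schedule of \Op{}. In particular, \Op{}
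may stay idle or reject packets for which it has room, and the queues need not
be empty when the input ends.

By (\ref{eq-balance}), the two inequalities of Lemma \ref{lemma-lead} together
say that
\[
A_h^*-A_h+\max\{0,\,q_h-q_h^*\}\leq N_h.
\]
The maximum is the margin of \cite{IY2}, and also the number of free cells of
\cite{KKM}. Keeping the two inequalities apart spares us from following the
changes of this quantity.

Among bounds for \Gr{} that hold for all capacities, $1+r$ is the best possible
(see \cite[Theorem 4.1]{IY2} and Appendix \ref{app-example}). For given
capacities the ratio can be smaller, and we leave two questions.
\begin{enumerate}
\item[(1)] Does the exact ratio for equal capacities \cite{KKM} have a
similarly short proof?
\item[(2)] Can Lemma \ref{lemma-lead} be refined to give the exact ratio of
\Gr{} for given capacities $B_1,\ldots,B_m$?
\end{enumerate}

\appendix
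\section{An Example}\label{app-example}

This example is not needed for the proof. It is a two-queue version of the
construction in \cite[Theorem 4.1]{IY2}. Choose $\ell$ with
$r=v_\ell/v_{\ell+1}$, and let $B_\ell=1$ and $B_{\ell+1}=B$. The input has
$2B+1$ time slots. In the first slot, $B$ packets of value $v_{\ell+1}$ arrive.
In addition, one $v_\ell$-packet arrives in each of the first $B+1$ slots.

\Gr{} spends the first $B$ send events on the $v_{\ell+1}$-packets, so it
accepts only the first $v_\ell$-packet. \Op{} transmits every packet by serving
the $v_\ell$-queue in the first $B+1$ slots and the $v_{\ell+1}$-queue
afterwards. The $\ell$-bypasses are exactly the first $B$ send events, so
\[
A_\ell^*(\sigma)-A_\ell(\sigma)
=\delta_\ell^*(\sigma)-\delta_\ell(\sigma)=N_\ell(\sigma)=B.
\]
Thus both inequalities of Lemma \ref{lemma-lead} are tight for $h=\ell$, and
\[
\frac{\Op(\sigma)}{\Gr(\sigma)}
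=1+\frac{Bv_\ell}{Bv_{\ell+1}+v_\ell}\longrightarrow 1+r
\qquad(B\to\infty).
\]

\end{document}
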